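# Predictive distributions with nearly independent p-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk's universally consistent predictive distributions have independent uniform p-values, provided each response is disclosed before the next forecast. This paper determines how much of this survives when responses are outstanding. For $m\le n$ forecasts made from $n$ training observations, it finds the smallest risk compatible with exact validity and a given amount of dependence between the p-values. The answer is sharp up to absolute constants at every distribution with a continuous response. Asymptotic independence costs nothing if and only if $m=o(n^{3/4})$. Online, independence is compatible with universal consistency if and only if the fraction of outstanding responses tends to zero.

## 1 Introduction

A predictive distribution function evaluated at the actual response gives a p-value, and the forecast is valid if this p-value is uniform under every IID distribution of the data [14]. Vovk [12, Theorem 31] constructed a conformal predictive system that is both valid and universally consistent. In the online protocol its p-values are also independent ([12, Remark 10], based on [13, Theorem 8.1]). Independence is what turns validity into a statement about frequencies, and it makes every test of IID uniformity exact.

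The online protocol assumes that no forecast is issued until all earlier ones have been verified. We ask how far the combination of independence and consistency extends when several forecasts await verification at once. We also ask, following the first open problem in [12], how fast such forecasts can approach the true conditional distribution.

Our main result (Theorem 6) concerns $m\le n$ forecasts made from $n$ training observations. Accuracy is measured by the Cramér–von Mises risk, and dependence by the Kullback–Leibler divergence of the p-values from independent uniform variables. If the dependence may not exceed $\kappa$, the best risk of a valid procedure has order
$$
\frac1n+\frac1{K(K+n/m)},\qquad K:=1+\kappa\,\frac{n^2}{m^2}. \tag{1}
$$
Thus exact independence gives the order $m/n$, whereas any fixed positive allowance gives $1/n+(m/n)^4$. The lower bound holds at each continuous distribution separately, and for all valid procedures, conformal or not.

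There are two consequences for online prediction. Theorem 17 characterizes the feedback schedules to which Vovk's theorem extends with independent p-values. For all other schedules, consistency at even one continuous distribution forces infinite dependence. Theorem 18 finds the optimal exponents for polynomial delays.

The closest earlier work studies particular procedures. Bates et al. [1] showed that conformal p-values sharing a calibration set have correlation $1/(n+2)$, and that this can invalidate Fisher's combination test. Gazin, Blanchard, and Roquain [7] identified their joint law as a Pólya urn, and Gazin [6] found the limit of their empirical process. Dale et al. [3] compare ways of allocating one data set to several tests, and show that equal splitting is asymptotically optimal among splitting procedures.

Conformal prediction with delayed or missing responses goes back to Ryabko, Vovk, and Gammerman [10]. Nouretdinov and Vovk [9] (see also [13, Theorem 4.2]) found when its error frequency still converges in probability to the nominal level, which is a much weaker property than independence. We are not aware of an earlier lower bound on dependence that covers all valid procedures.

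Section 2 gives the definitions, and Section 3 states the main result. Section 4 constructs systems attaining (1), and Sections 5 and 6 show that they cannot be improved in order. The online results are stated in Section 7, use a construction described in Section 8, and are proved in Sections 9 and 10. Section 11 lists open questions.

**Remark 1.** Several of our tools are borrowed. Lemma 12 is the differentiation step of the Cramér–Rao argument. The divergence bound in Lemma 10 adapts Stam's argument [11] for sampling without replacement. The statistic in Lemma 15 is normalized by observed counts, as in the closeness test of Chan et al. [2]. Handling delays by interleaving, as in Section 10, is a standard device [15].

## 2 Predictive systems with outstanding responses

Let $\mathbf X$ be a nonempty standard Borel space and $U$ the uniform distribution on $[0,1]$. The observations $z_i=(x_i,y_i)\in\mathbf X\times\mathbb R$ are independent with distribution $P$. The forecaster also has a *seed* $\omega$, a sequence of independent uniform random numbers that is independent of the observations.

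**Definition 2.** A *schedule* is a deterministic sequence $S_1\subseteq S_2\subseteq\cdots$ with $S_t\subseteq\{1,\dots,t-1\}$. The responses indexed by $S_t$ are known at step $t$. Those indexed by $O_t:=\{1,\dots,t\}\setminus S_t$ are *outstanding*. In the *$(n,m)$ batch problem*, forecasts are required only for $t\in J:=\{n+1,\dots,n+m\}$, and $S_t=\{1,\dots,n\}$ for these $t$.

**Definition 3.** A *predictive system* outputs at step $t$ a nondecreasing function $Q_t:\mathbb R\to[0,1]$. The value $Q_t(y)$ is a measurable function of $y$, $\omega$, $x_1,\dots,x_t$, and $(y_i)_{i\in S_t}$. The *p-values* are $p_t:=Q_t(y_t)$. The system is *valid* if $p_t\sim U$ for every $t$ and every $P$. It is *strongly valid* if, in addition, its p-values are independent under every $P$.

Validity is requirement R2 of [12]. From requirement R1 we have kept only monotonicity in $y$, which makes our lower bounds stronger.

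**Definition 4.** The *dependence* of the p-values in a finite set $J$ is the Kullback–Leibler divergence $D_P(J)$ of the law of $p_J:=(p_j)_{j\in J}$ from $U^J$. The *total dependence* is $\sup_t D_P(\{1,\dots,t\})$.

For a valid system, $D_P(J)=0$ if and only if these p-values are independent. By Pinsker's inequality, wrongly treating them as independent changes the probability of any event by at most $\sqrt{D_P(J)/2}$.

We will use two standard facts. For disjoint $J$ and $J'$,
$$
D_P(J\cup J')\ge D_P(J)+D_P(J'), \tag{2}
$$
with equality when $p_J$ and $p_{J'}$ are independent (the difference is their mutual information). For bounded measurable $g$, the Donsker–Varadhan inequality [5] states that
$$
D_P(J)\ge \mathbb E\,g(p_J)-\ln\int e^g\,\mathrm dU^J. \tag{3}
$$

**Definition 5.** We call $P$ *continuous* if it has a conditional distribution function $F(y\mid x)$ that is continuous in $y$. In that case $u_i:=F(y_i\mid x_i)$ are the *ideal p-values*, and the *risk* at step $t$ is
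$$
r_t:=\mathbb E\int\bigl(Q_t(y)-F(y\mid x_t)\bigr)^2F(\mathrm dy\mid x_t)=\mathbb E(p_t-u_t)^2 .
$$

The ideal p-values are independent, uniform, and independent of the predictors.

## 3 The price of independence

For a continuous $P$, let $R_P(n,m,\kappa)$ be the infimum of the mean risk $\frac1m\sum_{j\in J}r_j$ over all valid systems for the $(n,m)$ batch problem that satisfy $D_P(J)\le\kappa$. The system may be designed with knowledge of $P$, but it must be valid under all distributions.

**Theorem 6.** *There is an absolute constant $c>0$ such that, for every continuous $P$, all $1\le m\le n$, and all $\kappa\ge0$, with $K:=1+\kappa n^2/m^2$,*
$$
c\left(\frac1n+\frac1{K(K+n/m)}\right)\le R_P(n,m,\kappa)\le\frac1{6n}+\frac3{K(K+n/m)} . \tag{4}
$$
*Moreover,*
$$
R_P(n,m,\kappa)\ge\frac1{(\sqrt{6n}+3)^2},\qquad
\frac1{(\sqrt{6n/m}+3)^2}\le R_P(n,m,0)\le\frac m{6n}. \tag{5}
$$
*The upper bounds are achieved by systems whose dependence is at most $\kappa$ (respectively, zero) under every distribution.*

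By (5), validity alone costs $(1+o(1))/(6n)$, and exact independence multiplies this by $m$ when $m=o(n)$. Between these extremes the second term of (1) has three regimes.

| Allowed dependence | Order of the second term |
|---|---|
| $\kappa\le(m/n)^2$ | $m/n$ |
| $(m/n)^2\le\kappa\le m/n$ | $(m/n)^3/\kappa$ |
| $\kappa\ge m/n$ | $(m/n)^4/\kappa^2$ |

**Corollary 7.** *Let $P$ be continuous, $n\to\infty$, and $m=m(n)\le n$. Valid systems with mean risk $O(1/n)$ and dependence tending to zero exist if and only if $m=o(n^{3/4})$. In that case the optimal risk $(1+o(1))/(6n)$ is attainable.*

*Proof.* If $m=o(n^{3/4})$, take $\kappa:=m/n^{3/4}$. Then $K\ge\sqrt n/\kappa$, and the last term in (4) is $o(1/n)$. Conversely, suppose $\kappa\to0$ and $m\ge\epsilon n^{3/4}$ along a subsequence. There $K=o(\sqrt n)$ and $n/m=O(n^{1/4})$, so $K(K+n/m)=o(n)$ and $nR_P\to\infty$. ∎

**Remark 8.** The usual smoothed conformal p-values are visibly dependent already when $m\sim a\sqrt n$, $a>0$. Divide $[0,1]$ into $n+1$ equal intervals. By the urn representation [7], these p-values fall into distinct intervals with probability $\prod_{i=0}^{m-1}\frac{n+1-i}{n+1+i}\to e^{-a^2}$. For independent uniform variables the limit is $e^{-a^2/2}$.

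## 4 Two-stage predictive systems

The systems of this section use the whole training set to locate the p-value roughly. Each forecast then refines this location using training observations reserved for it alone.

Fix a continuous $P$ and its function $F$. Let $\theta_i$ and $\tau_j$ be independent uniform numbers taken from the seed. The *score* of observation $i$ is $\alpha_i:=(F(y_i\mid x_i),\theta_i)$. The score of test predictor $x_j$ with postulated response $y$ is $\alpha_j^y:=(F(y\mid x_j),\theta_j)$. Scores are compared lexicographically.

**Definition 9.** Let $1\le L\le n+1$. Choose integers $0=b_0<\dots<b_L=n+1$ whose differences $a_k:=b_k-b_{k-1}$ are as equal as possible. Put $q_k:=a_k/(n+1)$ and $\ell_k:=\lfloor(a_k-1)/m\rfloor$.

The training scores of ranks $b_1,\dots,b_{L-1}$ are the *markers*. A score lies in *cell* $k$ if exactly $k-1$ markers are smaller than it. For each $k$, put the ranks $b_{k-1}+1,\dots,b_k-1$ in uniformly random order. In this order, deal $\ell_k$ of the corresponding training scores to each $j\in J$, without overlap.

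Suppose $\alpha_j^y$ lies in cell $k$ and exceeds exactly $\nu$ of the scores dealt to $j$ from that cell. The *two-stage predictive system with $L$ cells* outputs
$$
Q_j(y):=\frac{b_{k-1}}{n+1}+q_k\,\frac{\nu+\tau_j}{\ell_k+1}. \tag{6}
$$

This function is nondecreasing in $y$. For $L=n+1$ it is the Dempster–Hill procedure [4, 8] applied to the scores. For $L=1$ it splits the training set between the $m$ forecasts.

**Lemma 10.** *The two-stage system is valid, and its dependence is at most $(L-1)m^2/(2n^2)$ under every distribution. Under $P$,*
$$
r_j\le\frac1{6n}+\frac1{L(L+n/m)} .
$$
*The risk equals $1/(6(n+1))$ if $L=n+1$, and $1/(6(\lfloor n/m\rfloor+1))$ if $L=1$.*

*Proof.* Under any distribution the $n+m$ scores are IID and almost surely distinct. The p-values depend on them only through their ranks, so we may take the scores to be uniform on $[0,1]$. Under $P$ we may take them to be the $u_i$.

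The cell lengths $(w_1,\dots,w_L)$ then have the Dirichlet distribution with parameters $(a_1,\dots,a_L)$. Given the markers, the cell labels $c_j$ of the test scores are IID with probabilities $w_k$. Given the markers and the labels, the dealt scores and the test scores are independent and uniform in their cells. Hence the fractions $v_j:=(\nu+\tau_j)/(\ell_{c_j}+1)$ in (6), evaluated at $y=y_j$, are conditionally independent and uniform.

Since $\mathbb P(c_j=k)=q_k$, the system is valid. It also follows that the dependence equals the divergence of the law of the labels from the product measure $q^J$.

The labels form a Pólya urn. After $i$ draws, the number $\nu_k$ of labels equal to $k$ has mean $iq_k$ and variance $iq_k(1-q_k)(n+1+i)/(n+2)$. The next label is $k$ with probability $q_k+(\nu_k-iq_k)/(n+1+i)$. Apply the chain rule and bound each conditional divergence by the $\chi^2$ divergence. The dependence is at most
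$$
\sum_{i=0}^{m-1}\sum_{k=1}^L\frac{\operatorname{Var}\nu_k}{q_k(n+1+i)^2}
=\sum_{i=0}^{m-1}\frac{(L-1)\,i}{(n+1+i)(n+2)}\le\frac{(L-1)m^2}{2n^2}.
$$

We turn to the risk. As $p_j$ and $u_j$ are uniform, $6r_j=1-12\operatorname{Cov}(p_j,u_j)$. Let $g_k:=(b_{k-1}+b_k)/(2(n+1))$, so that $p_j=g_{c_j}+q_{c_j}(v_j-\frac12)$.

The number $\rho$ of training scores below $u_j$ is uniform on $\{0,\dots,n\}$, and $\mathbb E(u_j\mid\rho)=(\rho+1)/(n+2)$. Since $c_j=k$ means $b_{k-1}\le\rho<b_k$,
$$
\mathbb E\bigl(u_j-\tfrac12\mid c_j\bigr)=\frac{n+1}{n+2}\bigl(g_{c_j}-\tfrac12\bigr),\qquad 12\operatorname{Var}g_{c_j}=1-\sum_kq_k^3 .
$$
Given the markers, $c_j=k$, and the relative position $\tilde u$ of $u_j$ in its cell, $v_j$ has mean $(\ell_k\tilde u+\frac12)/(\ell_k+1)$. Therefore
$$
12\operatorname{Cov}(p_j,u_j)=\frac{n+1}{n+2}\Bigl(1-\sum_kq_k^3\Bigr)+\sum_kq_k\,\mathbb E w_k^2\,\frac{\ell_k}{\ell_k+1}.
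$$
This gives the two exact values. In general $\mathbb Ew_k^2\ge q_k^2$, $q_k\le2/L$, and $\ell_k+1\ge\max(1,a_k/m)$, whence
$$
6r_j\le\frac1{n+2}+\sum_k\frac{q_k^3}{\ell_k+1}
\le\frac1n+\min\Bigl(\frac4{L^2},\frac{2m}{Ln}\Bigr)\le\frac1n+\frac6{L(L+n/m)}. \qquad∎
$$

**Remark 11.** Knowledge of $F$ is used only to bound the risk. Validity and the dependence bound hold for any score that is nondecreasing in $y$, including one estimated from separate data. If $\mathbf X$ is a single point, the score $(y_i,\theta_i)$ gives one system that achieves the upper bound in (4) for all continuous $P$ at once.

## 5 Consequences of validity

In this section and the next, $P$ is continuous and the predictive system is valid. Let $S$ and $J$ be disjoint subsets of $\{1,\dots,N\}$ with $|S|\le n$ and $1\le|J|=m\le n$. We assume that all $Q_j$, $j\in J$, are determined by
$$
\mathcal G:=\sigma\bigl(\omega,x_1,\dots,x_N,(y_i)_{i\in S}\bigr).
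$$
This covers the batch problem, even if each forecast may use all test predictors. It also covers any schedule, with $S=S_N$ and $J\subseteq O_N$.

Given $\mathcal G$, the pairs $(p_j,u_j)$, $j\in J$, are independent, and each $u_j$ is uniform. We write $r:=\frac1m\sum_{j\in J}r_j$.

The first lemma shows that an accurate valid forecast has to follow the sampling noise in the known responses. This noise is common to all $j\in J$.

**Lemma 12.** *Let $f,g:[0,1]\to\mathbb R$ be bounded and measurable, $\int g\,\mathrm dU=0$, and $W:=\sum_{i\in S}g(u_i)$. For $j\in J$,*
$$
\mathbb E\bigl[\mathbb E(f(p_j)\mid\mathcal G)\,W\bigr]=-\mathbb E\bigl[f(p_j)g(u_j)\bigr].
$$

*Proof.* For small $|\epsilon|$, the function $1+\epsilon g(F(y\mid x))$ is a probability density with respect to $P$. By validity, the polynomial
$$
\epsilon\mapsto\mathbb E\Bigl[f(p_j)\prod_{i=1}^N\bigl(1+\epsilon g(u_i)\bigr)\Bigr]
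$$
is constant near zero. So its linear coefficient $\sum_{i=1}^N\mathbb E[f(p_j)g(u_i)]$ vanishes. The terms with $i\notin S\cup\{j\}$ are zero, since such $u_i$ are independent of $p_j$. Finally, $W$ is $\mathcal G$-measurable. ∎

**Lemma 13.** *Let $H_j(v):=\mathbb P(p_j\le v\mid\mathcal G)-v$. Then $\mathbb E\int_0^1H_j^2=r_j$. If $f$ is Lipschitz and $\int f\,\mathrm dU=0$, then $\mathbb E(f(p_j)\mid\mathcal G)=-\int_0^1f'H_j$.*

*Proof.* The second statement is integration by parts. For the first, condition on $\mathcal G$. Almost surely $p_j=\phi(u_j)$, where $\phi(s):=Q_j(F^{-1}(s\mid x_j))$ is nondecreasing. Integrate $2|s-v|$ over the region of the unit square lying between the diagonal and the graph of $\phi$. Integrating first in $v$ gives $\int(\phi(s)-s)^2\,\mathrm ds$. Integrating first in $s$ gives $\int H_j(v)^2\,\mathrm dv$. ∎

**Lemma 14.** *If the $p_j$, $j\in J$, are pairwise independent under $P$, then $r\ge(\sqrt{6n/m}+3)^{-2}$. In particular, without any independence assumption, $r_j\ge(\sqrt{6n}+3)^{-2}\ge1/(30n)$ for every $j\in J$.*

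*Proof.* Let $e_k(v):=\sqrt2\cos\pi kv$ for $k\ge1$, and $\xi_{jk}:=\mathbb E(e_k(p_j)\mid\mathcal G)$. The functions $e_k'/(\pi k)$ form an orthonormal basis of $L^2[0,1]$. Parseval's identity, applied to $H_j$ and to the indicator of an interval, gives
$$
\sum_k\frac{\mathbb E\xi_{jk}^2}{\pi^2k^2}=r_j,\qquad
\sum_k\frac{(e_k(a)-e_k(b))^2}{\pi^2k^2}=|a-b|. \tag{7}
$$
Put
$$
\lambda_k:=\frac1m\sum_j\mathbb E\,e_k(p_j)e_k(u_j)=1-\frac1{2m}\sum_j\mathbb E\bigl(e_k(p_j)-e_k(u_j)\bigr)^2 .
$$
For $j\ne l$ we have $\mathbb E\,\xi_{jk}\xi_{lk}=\mathbb E\,e_k(p_j)e_k(p_l)=0$. So Lemma 12 with $f=g=e_k$ and the Cauchy–Schwarz inequality give
$$
m^2\lambda_k^2\le n\,\mathbb E\Bigl(\sum_j\xi_{jk}\Bigr)^2=n\sum_j\mathbb E\xi_{jk}^2 .
$$
Average over $k$ with the weights $6/(\pi^2k^2)$, which sum to 1. By Jensen's inequality and (7), the average $\bar\lambda$ of the $\lambda_k$ satisfies $\bar\lambda^2\le6nr/m$. Also by (7),
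$$
\bar\lambda=1-\frac3m\sum_j\mathbb E|p_j-u_j|\ge1-3\sqrt r .
$$
Combining the two bounds proves the first statement. The second is the first applied to the set $\{j\}$. ∎

## 6 Proof of Theorem 6

The heart of the proof is the following bound, which shows that accurate valid forecasts are dependent.

**Lemma 15.** *In the setting of Section 5, let $L$ be an integer with $1\le L\le m$. If*
$$
r\le\frac1{2000\,L(L+n/m)}, \tag{8}
$$
*then $D_P(J)\ge10^{-5}Lm^2/n^2$.*

*Proof.* Split $[0,1]$ into consecutive intervals $I_1,\dots,I_L$ of length $1/L$, and set $\psi_b(v):=\sin(2\pi Lv)1_{\{v\in I_b\}}$. Then
$$
\int\psi_b=0,\qquad\int\psi_b^2=\frac1{2L},\qquad\int\psi_b^4=\frac3{8L},\qquad\int(\psi_b')^2=2\pi^2L .
$$
The map $\Psi:=(\psi_1,\dots,\psi_L)$ is $2\pi L$-Lipschitz for the Euclidean norm.

Let $\mu:=m/L\ge1$. For $v\in[0,1]^J$, let $\nu_b$ be the number of its coordinates in $I_b$, and define
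$$
T_b(v):=\frac1{\nu_b+\mu}\sum_{j\ne l}\psi_b(v_j)\psi_b(v_l),\qquad T:=\sum_{b=1}^LT_b,
$$
where the first sum is over ordered pairs in $J$. We will apply (3) to a multiple of $T$. The random denominator keeps the exponential moments of $T$ small. Most of the work goes into showing that it does not destroy the mean of $T(p_J)$.

*Step 1: exponential moments under $U^J$.* Condition on the interval containing each $v_j$ and on all $|\sin2\pi Lv_j|$. The signs of the sines are then independent and symmetric, so the $T_b$ are conditionally independent. Write $T_b=Y_b^2-\sigma_b^2$, where
$$
Y_b:=\frac{\sum_j\psi_b(v_j)}{\sqrt{\nu_b+\mu}},\qquad\sigma_b^2:=\frac{\sum_j\psi_b(v_j)^2}{\nu_b+\mu}\le1 .
$$
Let $0\le h\le1/4$, and let $G$ be an independent standard Gaussian variable. Using $\cosh x\le e^{x^2/2}$ we obtain, conditionally,
$$
\mathbb Ee^{hY_b^2}=\mathbb Ee^{\sqrt{2h}\,GY_b}\le\mathbb Ee^{hG^2\sigma_b^2}=(1-2h\sigma_b^2)^{-1/2}.
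$$
Since $-\frac12\ln(1-2x)-x\le2x^2$ for $x\in[0,1/4]$,
$$
\ln\int e^{hT}\,\mathrm dU^J\le2Lh^2 . \tag{9}
$$

*Step 2: the conditional mean at the p-values.* From now on $v=p_J$. Fix $b$ and put
$$
\xi_j:=\mathbb E(\psi_b(p_j)\mid\mathcal G),\qquad a_j:=\mathbb P(p_j\in I_b\mid\mathcal G),
$$
$$
M_b:=\sum_j\xi_j,\qquad V_b:=\sum_j\xi_j^2,\qquad A_b:=\sum_ja_j .
$$
We claim that
$$
\mathbb E(T_b\mid\mathcal G)\ge\frac{M_b^2}{2(A_b+3\mu)}-\frac{V_b}\mu . \tag{10}
$$
For $s\in(0,1)$, let $d_j:=1-(1-s)a_j\in[s,1]$ and $\eta_j:=s\xi_j/d_j$. By conditional independence,
$$
\Pi:=\mathbb E(s^{\nu_b}\mid\mathcal G)=\prod_jd_j\le e^{-(1-s)A_b}
$$
and
$$
\mathbb E\Bigl(s^{\nu_b}\sum_{j\ne l}\psi_b(p_j)\psi_b(p_l)\Bigm|\mathcal G\Bigr)=\Pi\Bigl(\Bigl(\sum_j\eta_j\Bigr)^2-\sum_j\eta_j^2\Bigr). \tag{11}
$$
We have $|\eta_j|\le|\xi_j|$ and $|\eta_j-s\xi_j|=(1-d_j)|\eta_j|\le(1-s)a_j|\xi_j|$. By the Cauchy–Schwarz inequality and $a_j^2\le a_j$,
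$$
\Bigl(\sum_j\eta_j-sM_b\Bigr)^2\le(1-s)^2A_bV_b .
$$
Hence $(\sum_j\eta_j)^2\ge\frac12s^2M_b^2-(1-s)^2A_bV_b$, and (11) is at least
$$
\tfrac12\Pi s^2M_b^2-\Pi\bigl(1+(1-s)^2A_b\bigr)V_b\ge\tfrac12\Pi s^2M_b^2-V_b .
$$
Multiply by $s^{\mu-1}$ and integrate over $s\in(0,1)$. This gives
$$
\mathbb E(T_b\mid\mathcal G)\ge\frac{M_b^2}2\,\mathbb E\Bigl(\frac1{\nu_b+\mu+2}\Bigm|\mathcal G\Bigr)-\frac{V_b}\mu .
$$
Jensen's inequality and $\mu\ge1$ now yield (10).

*Step 3: the negative term in (10).* By Lemma 13 and the Cauchy–Schwarz inequality, $\xi_j^2\le2\pi^2L\int_{I_b}H_j^2$. Summing over $b$ and $j$ and using (8),
$$
\sum_b\frac{\mathbb EV_b}\mu\le2\pi^2L^2r\le0.01\,\frac{Lm}n . \tag{12}
$$

*Step 4: the positive term in (10).* Let $W_b:=\sum_{i\in S}\psi_b(u_i)$. Both $\|\Psi(p_j)\|^2$ and $\|\Psi(u_j)\|^2$ have mean $1/2$. So Lemma 12 and (8) give
$$
-\sum_b\mathbb E\,M_bW_b=\sum_j\mathbb E\langle\Psi(p_j),\Psi(u_j)\rangle\ge m\Bigl(\frac12-2\pi^2L^2r\Bigr)\ge0.49\,m . \tag{13}
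$$
As $|S|\le n$ and $L\le n$,
$$
\mathbb EW_b^2\le\frac n{2L},\qquad\mathbb EW_b^4\le\frac{3n}{8L}+\frac{3n^2}{4L^2}\le\frac{9n^2}{8L^2}.
$$

Let $\iota$ be an independent uniform element of $J$, and let $\beta(v)$ be the index of the interval containing $v$. Then $\sum_b\mathbb E\,W_b^2A_b=m\,\mathbb EW_{\beta(p_\iota)}^2$. The difference $\Delta:=\beta(p_\iota)-\beta(u_\iota)$ satisfies $|\Delta|\le1+L|p_\iota-u_\iota|$, so that $\mathbb E\Delta^2\le(1+L\sqrt r)^2\le1.05$.

Set $W_b:=0$ for $b\notin\{1,\dots,L\}$. Since $u_\iota$ is independent of $\mathcal G$, two applications of the Cauchy–Schwarz inequality give
$$
\begin{aligned}
\mathbb EW_{\beta(p_\iota)}^2&=\sum_{d\in\mathbb Z}\mathbb E\bigl[W_{\beta(u_\iota)+d}^2\,1_{\{\Delta=d\}}\bigr]
\le1.07\,\frac nL\sum_{d\in\mathbb Z}\mathbb P(\Delta=d)^{1/2}\\
&\le1.07\,\frac nL\Bigl((1+\mathbb E\Delta^2)\sum_{d\in\mathbb Z}\frac1{1+d^2}\Bigr)^{1/2}\le3.5\,\frac nL ,
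\end{aligned}
$$
where the last series is at most $1+\pi$. Therefore $\sum_b\mathbb E\,W_b^2(A_b+3\mu)\le5nm/L$. Together with (13) and the Cauchy–Schwarz inequality, this implies
$$
\sum_b\mathbb E\,\frac{M_b^2}{A_b+3\mu}\ge\frac{(0.49\,m)^2}{5nm/L}\ge0.048\,\frac{Lm}n . \tag{14}
$$

*Step 5.* By (10), (12), and (14), $\mathbb E\,T(p_J)\ge0.01\,Lm/n$. Apply (3) to $g=hT$ with $h:=m/(400n)$, and use (9):
$$
D_P(J)\ge\Bigl(\frac{0.01}{400}-\frac2{400^2}\Bigr)\frac{Lm^2}{n^2}\ge10^{-5}\,\frac{Lm^2}{n^2}. \qquad∎
$$

We can now finish the proof of the theorem. The inequalities (5) follow from Lemma 14 and from Lemma 10 with $L=1$.

For the upper bound in (4), use the two-stage system with
$$
L:=\min\bigl(n+1,\;1+\lfloor2\kappa n^2/m^2\rfloor\bigr).
$$
Its dependence is at most $\kappa$. If $L=n+1$, its risk is below $1/(6n)$. Otherwise $L\ge2K/3$, and Lemma 10 gives the bound.

For the lower bound, take any valid system with $D_P(J)\le\kappa$, and put $L:=1+\lfloor10^5\kappa n^2/m^2\rfloor$. Then $L\le10^5K$ and $10^{-5}Lm^2/n^2>\kappa$. If $L\le m$, Lemma 15 shows that (8) fails. If $L>m$, then $L(L+n/m)>n$, and (8) fails because $r\ge1/(30n)$ by Lemma 14. In both cases
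$$
r\ge\max\Bigl(\frac1{30n},\ \frac1{2\cdot10^{13}\,K(K+n/m)}\Bigr),
$$
which completes the proof.

## 7 Universally consistent predictive systems with outstanding responses

We return to general schedules. The notion of consistency is that of [12].

**Definition 16.** A predictive system is *consistent* for $P$ if
$$
\int f\,\mathrm dQ_t-\mathbb E_P\bigl(f(y_t)\mid x_t\bigr)\to0
$$
in probability for every bounded continuous $f:\mathbb R\to\mathbb R$. Here $\mathrm dQ_t$ gives mass $Q_t(b+)-Q_t(a+)$ to $(a,b]$. The system is *universally consistent* if it is consistent for every $P$.

**Theorem 17.** *For any schedule the following are equivalent:*

*(a) $|O_t|/t\to0$;*

*(b) there is a strongly valid and universally consistent predictive system;*

*(c) for at least one continuous $P$, there is a valid predictive system that is consistent for $P$ and has finite total dependence under $P$.*

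Vovk's theorem is statement (b) for the schedule $O_t=\{t\}$. By Theorem 17 it extends to all sublinear delays. It fails, even in the weak form (c), if every thousandth response is never disclosed.

The next result shows that an arbitrarily small amount of dependence, spread over the whole infinite sequence, changes the exponent of the best rate.

**Theorem 18.** *Let $P$ be continuous, $0<\gamma<1$, and $S_t=\{1,\dots,t-\lceil t^\gamma\rceil\}$.*

*(i) There is a strongly valid system with $r_t=O(t^{\gamma-1})$, and there is none with $r_t=o(t^{\gamma-1})$.*

*(ii) For every $\delta>0$ there is a valid system with $r_t=O(t^{-1}+t^{2\gamma-2}\ln^4t)$ whose total dependence is at most $\delta$ under every distribution.*

*(iii) No valid system has $r_t=o(1/t)$. If $\gamma\ge1/2$, every valid system with $r_t=O(t^{2\gamma-2})$ has infinite total dependence under $P$.*

In particular, the rate $1/t$ is compatible with finite total dependence if and only if $\gamma<1/2$.

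## 8 Lending predictive systems

We first state the result of [12] that we need. An *extended observation* is $\zeta_i=(z_i,\theta_i)$, where $\theta_i\sim U$ comes from the seed. A *randomized conformity measure* assigns a real score to an extended observation given $k$ others, measurably and symmetrically in those $k$.

Given $k$ training observations and a test observation with postulated response $y$, score each of these $k+1$ against the rest. Call the scores $\alpha_1,\dots,\alpha_{k+1}$, the last being the test score. The *conformal transducer* outputs
$$
\frac{|\{i:\alpha_i<\alpha_{k+1}\}|+\tau\,|\{i:\alpha_i=\alpha_{k+1}\}|}{k+1},\qquad\tau\sim U. \tag{15}
$$
By [12, Theorem 31], for standard Borel $\mathbf X$ there is a randomized conformity measure for which (15) is nondecreasing in $y$ and, as $k\to\infty$, consistent for every $P$. Fix such a measure. For $k=0$ we interpret (15) as $\tau$.

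The idea is to lend each forecast its own training set. When the response is disclosed, the loan is returned with the test observation shuffled in.

**Definition 19.** Let $k_1,k_2,\dots$ be nonnegative integers such that
$$
\sum_{j\in O_t}k_j\le|S_t|\quad\text{for all }t. \tag{16}
$$
Using (16), choose recursively sets $B_t\subseteq S_t$ of size $k_t$ that are disjoint from all $B_j$ with $j\in O_t\setminus\{t\}$. Put $\bar B_t:=B_t\cup\{t\}$.

The *lending predictive system* keeps an array of slots, slot $i$ initially holding $\zeta_i$. At step $t$ it outputs (15), using a fresh number $\tau_t$ and the contents of the slots in $B_t$ as training data. It then applies an independent uniformly random permutation to the contents of the slots in $\bar B_t$.

Moving an observation does not require reading it, since its position is determined by the seed.

**Lemma 20.** *The lending system reads only known responses and is strongly valid. The pair $(Q_t,z_t)$ has the same law as the output of (15) with $k_t$ IID training observations, together with its test observation.*

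*Proof.* Since $\bar B_s\subseteq\{1,\dots,s\}$, each $\zeta_j$ stays in slot $j$ until step $j$. Let $j<t$ be outstanding at step $t$. It is then outstanding at every step $s$ with $j<s\le t$. For such $s$ we have $B_s\cap B_j=\emptyset$, $j\notin B_s$, and $s\notin\bar B_j$, so that $\bar B_s\cap\bar B_j=\emptyset$. Thus at step $t$ the observation $\zeta_j$ is still in a slot of $\bar B_j$, and this slot is not in $B_t$. This proves the first claim.

Let $Z^t$ be the array after step $t$, and $Z^0$ the initial array. We show by induction that $Z^t$ has IID entries with law $P\times U$, and that $p_1,\dots,p_t,Z^t$ are independent with each $p_s$ uniform.

Permuting an IID array by an independent permutation gives an IID array that is independent of the permutation. So, given $Z^t$, the slot that received the test observation is uniform on $\bar B_t$ and independent of $\tau_t$. By symmetry, $Z^t$ determines the scores of the entries in $\bar B_t$. Hence $p_t$ is the smoothed rank (15) of a uniformly chosen entry of a fixed list, and it is uniform given $Z^t$.

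The pair $(p_t,Z^t)$ is a function of $Z^{t-1}$ and fresh random numbers. It is therefore independent of $(p_1,\dots,p_{t-1})$, which completes the induction. The last claim holds because $Z^{t-1}$ is IID and has $\zeta_t$ in slot $t$. ∎

## 9 Proof of Theorem 17

Suppose (a) holds, and put $k_j:=\lfloor\inf_{t\ge j}|S_t|/|O_t|\rfloor$. Then $k_j\to\infty$. Condition (16) holds because $k_j\le|S_t|/|O_t|$ for all $j\in O_t$. By Lemma 20 and Vovk's theorem, the lending system satisfies (b). Clearly (b) implies (c).

Now suppose (c) holds. We first check that consistency implies $r_t\to0$. Taking $f=1$ in Definition 16 shows that $Q_t(-\infty)\to0$ in probability. For $a<b$, let $f$ equal 1 on $(-\infty,a]$, equal 0 on $[b,\infty)$, and be linear in between. Then
$$
Q_t(a)-Q_t(-\infty)\le\int f\,\mathrm dQ_t\le Q_t(b).
$$
Consequently $Q_t(a)\le F(b\mid x_t)+o_{\mathbb P}(1)$ and $Q_t(b)\ge F(a\mid x_t)-o_{\mathbb P}(1)$.

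Apply this to consecutive points of a finite grid of mesh $\delta$ covering $[-B-2\delta,B+2\delta]$. On the event $|y_t|\le B$ we obtain
$$
F(y_t-2\delta\mid x_t)-o_{\mathbb P}(1)\le p_t\le F(y_t+2\delta\mid x_t)+o_{\mathbb P}(1).
$$
The law of $(x_t,y_t)$ does not depend on $t$, and $F$ is continuous in $y$. Letting $\delta\to0$ and $B\to\infty$ shows that $p_t-u_t\to0$ in probability. So $r_t\to0$.

If (a) fails, there is $\epsilon>0$ such that $|O_N|\ge2\epsilon N$ for infinitely many $N$. For such $N$, let $S:=S_N$ and $n:=N$, and let $J$ consist of the $m:=\lceil\epsilon N\rceil$ largest elements of $O_N$. Since $\min J\ge\epsilon N$, the mean risk over $J$ tends to zero. Also $n/m\le1/\epsilon$.

Thus, for any fixed $L$, the assumptions of Lemma 15 hold once $N$ is large, and $D_P(J)\ge10^{-5}L\epsilon^2$. As $L$ is arbitrary, (2) shows that the total dependence is infinite. This contradicts (c).

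## 10 Proof of Theorem 18

Let $t_0:=0$, and let $t_i$ be the smallest integer $t>t_{i-1}$ with $t-t_{i-1}\ge t^\gamma$. The block $J_i:=\{t_{i-1}+1,\dots,t_i\}$ has size $m_i=\lceil t_i^\gamma\rceil$. Hence $J_i=O_{t_i}$ and $t_i/t_{i-1}\to1$. Since $S_{t_{i-1}}=\{1,\dots,t_{i-2}\}$, all responses in $J_1,\dots,J_{i-2}$ are known throughout $J_i$.

We begin with the upper bounds. Forecast $J_i$ from the training set $J_{i-2}\cup J_{i-4}\cup\cdots$, whose size is $n_i\sim t_i/2$. Use the two-stage system with
$$
L_i:=1+\Bigl\lfloor\frac{\epsilon\,n_i}{m_i\ln^2t_i}\Bigr\rfloor
$$
cells, where $0\le\epsilon\le1$. Each observation keeps its number $\theta$, and all other random numbers are fresh in each block. In the finitely many blocks with $n_i<m_i$, output $Q_t\equiv\tau_t$.

The vectors $p_{J_i}$ are independent under every distribution. Indeed, odd and even blocks use disjoint data. Within one parity, the p-values up to block $i$ depend on the scores in $J_i\cup J_{i-2}\cup\cdots$ only through their ranks. Block $i+2$ uses these scores only through their order statistics, which are independent of the ranks.

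By (2) and Lemma 10, the total dependence is therefore at most
$$
\sum_{i:\,n_i\ge m_i}\frac{\epsilon\,m_i}{2n_i\ln^2t_i}\le C_\gamma\,\epsilon ,
$$
by comparison with $\sum_{t\ge2}1/(t\ln^2t)$. For $\epsilon=0$ the system is strongly valid, and its risk on $J_i$ is at most $m_i/(6n_i)$. This gives the upper bound in (i). For small $\epsilon>0$ the risk on $J_i$ is at most $1/(6n_i)+L_i^{-2}$, which gives (ii).

For the lower bounds, use the setting of Section 5 with $N=n=t_i$, $S=S_{t_i}$, and $J=J_i$. Lemma 14 gives the second part of (i) and the first part of (iii).

Finally, suppose $\gamma\ge1/2$ and $r_t=O(t^{2\gamma-2})$. The mean risk over $J_i$ is then at most $C(m_i/t_i)^2$ for some $C\ge1$. Take $L:=\lfloor t_i/(4000\,Cm_i)\rfloor$. For large $i$ we have $1\le L\le m_i$, and (8) holds. Lemma 15 gives $D_P(J_i)\ge c'm_i/t_i$ with a constant $c'>0$. Since $\sum_im_i/t_i=\infty$, the total dependence is infinite by (2).

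## 11 Conclusion

We have found the order of the best risk for every allowance of dependence, and the exact class of schedules for which independent p-values can be combined with universal consistency. Several questions remain open:

- Find the sharp constants in (4) between the two extremes covered by (5), and close the logarithmic gap in Theorem 18.
- Decide whether the threshold $n^{3/4}$ persists when dependence is measured in total variation, uniformly over distributions. Our upper bound carries over by Pinsker's inequality, but our lower bound does not.
- Find the corresponding trade-off for discrete responses, where the ideal p-value is itself randomized.
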